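\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\MNL}{\mathrm{MNL}}
\newcommand{\Gau}{\mathrm{Gauss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Rea}{\operatorname{Re}}

\title{Approximating RUMs: How Many Gaussian Components\\ Make One Logit, and Conversely?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many components a homogeneous mixture of Random Utility Models (RUMs) needs in order to reproduce one RUM with a different noise law. A ranking of $n$ items is drawn, each pairwise comparison is revealed with probability $p\ge 1/n$, and error is measured in total variation. For bounded, non-degenerate utilities, we show that one Gaussian RUM takes $e^{\Theta(n)}$ Multinomial Logit (MNL) components. The converse is more expensive. One MNL with generic weights takes
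\[
\bigg(\Theta\Big(\min\Big\{np,\ \frac{\sqrt{\log n}}{(\log\log n)^2}\Big\}\Big)\bigg)^{n}
\]
equal-variance Gaussian components. The count depends on arithmetic: if the weights take finitely many values and $np\to\infty$, it is $e^{\Theta(n)}$ exactly when all ratios of weights are \emph{rational}. The upper bounds come from deconvolution after a change of utility scale. The superexponential lower bound comes from counting the complex zeros of Gaussian mixtures with nearly proportional hazard rates.
\end{abstract}

\section{INTRODUCTION}

A Random Utility Model (RUM) ranks $n$ items by adding independent noise to their utilities and sorting the results. Gaussian noise gives the model of \citet{thurstone}, and Gumbel noise gives the Multinomial Logit (MNL) model. A population with several kinds of taste is described by a mixture of RUMs, usually with the same type of noise in every component.

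\citet{shahsong} give a clustering method for \emph{heterogeneous} mixtures, in which some components may be MNL and others Gaussian. One reason they offer for this generality is parsimony: allowing both types should reduce the number of components. They do not quantify the saving. Its size matters, because either family can approximate any distribution over rankings if enough components are used. If a few MNL components could replace a Gaussian one, heterogeneous mixtures would describe little that small MNL mixtures do not. This paper determines the exchange rate between the two families.

\subsection{Our Contributions}

We use the observation model of \citet{shahsong}, with any $p\in[1/n,1]$, and assume that the utilities of the target are bounded. The utilities and noise scales of the approximating components are unrestricted.

First, a Gaussian RUM is exactly an MNL with independent random weights. If its utilities are non-degenerate, $e^{\Theta(n)}$ MNL components are necessary and sufficient to approximate it (Theorem~\ref{thm:one}).

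Second, we determine the number $K$ of Gaussian components needed for an MNL with generic weights, up to a constant factor in $K^{1/n}$ (Theorem~\ref{thm:two} and Corollary~\ref{cor:main}). The base $K^{1/n}$ grows like $np$, the number of comparisons per item, until it saturates at $\sqrt{\log n}/(\log\log n)^2$.

Third, this superexponential growth disappears when the weights are commensurable. Suppose that half of the items have weight $1$, the others have weight $\theta$, and full rankings are observed. Then $K=e^{\Theta(n)}$ for $\theta=2$, whereas $K=(\log n)^{(1/2+o(1))n}$ for $\theta=\sqrt2$.

All the lower bounds hold in a strong form: with fewer components, the total variation distance tends to $1$.

\subsection{Related Work}

\paragraph{Approximation by Mixtures.}
\citet{mcfadden} show that mixed MNL models approximate general random utility models, and \citet{chang} characterize when this remains true for other noise laws and restricted covariates. For a distribution over rankings, the standard argument uses one nearly deterministic component per ranking, so $n!$ in all. The closest quantitative result is due to \citet{light}. They prove that $\widetilde\Theta(n)$ MNL components suffice, and are needed in the worst case, to approximate the law of the \emph{winner} of every subset of items. We study the joint law of all comparisons made by one individual, which is what the algorithms of \citet{ohshah} and \citet{shahsong} receive. We know of no earlier bounds for converting between MNL and Gaussian RUMs in this sense.

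\paragraph{Single Components.}
\citet{yellott} proves that, with three or more items, Gumbel noise is the only i.i.d.\ additive noise that yields the MNL family. \citet{joe} and \citet{turvey} study which ranking laws arise from independent utilities. These results concern exact representation by one component.

\paragraph{Techniques.}
We pass from continuous to finite mixtures by soft covering \citep{wyner,hanverdu,cuff}. Our deconvolution formulas are versions of the classical inversions of the Stieltjes and Weierstrass transforms \citep{hirschman}. The use of zero-free entire functions of order two follows the proof of the decomposition theorem of \citet{cramer} and of its stability by \citet{sapogov}. Those theorems do not apply directly, because a ranking is unchanged when one increasing map is applied to all random utilities. For instance, Cram\'er's theorem says that a Gaussian variable has no Gumbel summand, yet the exact representation in Theorem~\ref{thm:one} exists.

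\section{MODEL AND PROBLEM}

\paragraph{Generative Model.}
We negate the random utilities and call them \emph{times}. A RUM is thus given by independent variables $T_1,\dots,T_n$ with densities, and $a$ precedes $b$ when $T_a<T_b$.
\begin{itemize}
\item In $\Gau(m)$, $T_a=m_a+\xi_a$ with $\xi_a\sim N(0,1)$. Utilities $u$ and noise variance $\sigma^2$ correspond to $m=-u/\sigma$.
\item In $\MNL(w)$, $T_a=-\log w_a+\log E_a$ with $E_a$ standard exponential. Utilities $u$ and Gumbel scale $\beta$ correspond to $w_a=e^{u_a/\beta}$.
\end{itemize}
We call $m_a$ and $-\log w_a$ the \emph{locations}. A Gaussian component has one variance for all items, as in Section 5.2 of \citet{shahsong}; Remark~\ref{rem:hetero} treats item-dependent variances. For any increasing $C^1$ bijection $\Lambda:\R\to(0,\infty)$, times with
\begin{equation}\label{eq:clock}
\Prb(T_a>t)=e^{-w_a\Lambda(t)}
\end{equation}
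also generate $\MNL(w)$. So do exponential times with rates $w_a$.

\paragraph{Model for Observations.}
Each pair of items is revealed with probability $p$, independently of everything else. The observation is a graph $G(n,p)$ whose edges are oriented by the ranking. We write $P^{(p)}$ for its law when the ranking has law $P$.

\paragraph{Notation.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $x\in\R^n$, let $\operatorname{var}(x)=\frac1n\sum_a(x_a-\bar x)^2$. For $q\ge2$, put
\[
L(q)=\frac{\sqrt q}{(\log q)^2}.
\]
We fix $B\ge1$, $\kappa>0$ and $\varepsilon\in(0,1)$. Positive constants $c,C$ depend only on $B$, and on $\kappa$ where it appears. We assume throughout that $n\ge n_0(B,\kappa,\varepsilon)$ and $1/n\le p\le1$.

\paragraph{Problem Statement.}
Let $K_{\Gau}(P,p)$ be the least $k$ for which some mixture $M$ of $k$ Gaussian RUMs satisfies
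\[
d_{\mathrm{TV}}\big(P^{(p)},M^{(p)}\big)\le\varepsilon .
\]
Define $K_{\MNL}(P,p)$ in the same way. Both are nondecreasing in $p$, since revealed comparisons can be discarded at random. We want to evaluate each of them when $P$ belongs to the other family.

\section{ALGORITHM}\label{sec:alg}

The main upper bounds use the following randomized construction.
\begin{enumerate}
\item Apply one increasing map to all times of the target, so that their densities $f_a$ vary slowly in a complex strip.
\item Draw $Y_a$, independently over $a$, from the density $g_a(x)=\E f_a(x+i\zeta)$. For Gaussian components, $\zeta$ is a truncated standard normal. For MNL components, $\zeta$ is uniform on $[-\pi,\pi]$, and an independent Gumbel variable is then added to $Y_a$.
\item Repeat Step 2 independently $k$ times. Output the uniform mixture of the $k$ components with these location vectors.
\end{enumerate}
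If the densities $f_a$ have width $D$, then $k=(CD)^n$ suffices. Step 1 must therefore make the densities as narrow as possible while keeping $g_a$ nonnegative.

\section{MAIN RESULTS}

\subsection{Theorem Statements}

\begin{theorem}[One Gaussian RUM from MNL components]\label{thm:one}
Let $P=\Gau(m)$ with $m\in[-B,B]^n$.
\begin{enumerate}
\item[(i)] $P$ is exactly the ranking law of an MNL with independent random weights, where the law of the $a$-th weight depends only on $m_a$ and $B$. Moreover, $K_{\MNL}(P,p)\le e^{Cn}$.
\item[(ii)] If $\operatorname{var}(m)\ge\kappa$, then $K_{\MNL}(P,p)\ge e^{cn}$.
\end{enumerate}
\end{theorem}

The other direction involves an arithmetic condition. Set $\gamma=1/20$.

\begin{definition}\label{def:inc}
Let $w\in[1,B]^n$. A number $v\in[1,B]$ is \emph{frequent} if the class $A(v)=\{a:|w_a-v|\le n^{-\gamma}\}$ has at least $n^{1-2\gamma}$ items. The vector $w$ is \emph{$q$-incommensurable} if there are frequent numbers $v_1,v_2$ such that
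\begin{equation}\label{eq:dioph}
\dist(jv_2/v_1,\Z)\ge e^{-q}\qquad\text{for all integers }1\le j\le q .
\end{equation}
\end{definition}

\begin{theorem}[One MNL from Gaussian components]\label{thm:two}
Let $P=\MNL(w)$ with $w\in[1,B]^n$, and let $K=K_{\Gau}(P,p)$.
\begin{enumerate}
\item[(i)] $K\le\big(C\min\{np,\,L(\log n)\}\big)^n$.
\item[(ii)] If $w$ is proportional to a vector in $\{1,\dots,q\}^n$, then $P$ is exactly the ranking law of a Gaussian RUM with independent random locations, and $K\le(C\sqrt q)^n$.
\item[(iii)] If $w$ is $q$-incommensurable and $2\le q\le(\log n)/1600$, then $K\ge\big(c\min\{np,\,L(q)\}\big)^n$.
\item[(iv)] If $\operatorname{var}(\log w)\ge\kappa$, then $K\ge e^{cn}$.
\end{enumerate}
\end{theorem}

\subsection{Interpretation}

\begin{corollary}\label{cor:main}
Let $K=K_{\Gau}(\MNL(w),p)$.
\begin{enumerate}
\item[(a)] Suppose that the weights are i.i.d.\ from a fixed density on $[1,B]$. With probability tending to one, for all $p\in[1/n,1]$,
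\[
K^{1/n}=\Theta\bigg(\min\Big\{np,\ \frac{\sqrt{\log n}}{(\log\log n)^2}\Big\}\bigg).
\]
\item[(b)] Suppose that the weights range over a fixed finite set of at least two values, each taken by $\Omega(n)$ items, and that $np\to\infty$. If all ratios of these values are rational, then $\log K=\Theta(n)$. Otherwise $(\log K)/n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
The vector of pairwise marginals of any ranking law is matched by a mixture of $\binom n2+1$ rankings, by Carath\'eodory's theorem. The exponential costs above therefore come from the dependence among one individual's comparisons.
\end{remark}

\begin{remark}\label{rem:hetero}
If each Gaussian component may give each item its own variance, then $e^{Cn}$ components suffice for every $w\in[1,B]^n$; see Appendix~\ref{app:hetero}.
\end{remark}

\paragraph{Where the Arithmetic Enters.}
By \eqref{eq:clock}, the times of an MNL have proportional hazard rates. Given survival functions $S_i$ with densities $f_i$, and numbers $v_i$, we measure the failure of proportionality by
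\begin{equation}\label{eq:VW}
W_{ij}=v_jf_iS_j-v_if_jS_i,\qquad V_{ij}(t)=\int_t^\infty W_{ij}(s)\,ds .
\end{equation}
The survival function of a Gaussian location mixture is entire. If $W_{12}=0$, then $S_2=S_1^{v_2/v_1}$. When this exponent is irrational, $S_1$ can have no complex zeros. The next result is a stable form of this observation, together with its consequence on the real line.

\begin{proposition}\label{prop:key}
Let $f_i=\nu_i*\varphi$ for probability measures $\nu_1,\nu_2,\nu_3$, and let $v_1,v_2,v_3\in[1,B]$. Suppose that \eqref{eq:dioph} holds for some $q\ge q_0(B)$, and that $|V_{ij}|,|W_{ij}|\le e^{-8q}$ on $\R$ for all $i,j$. Then $\sup_t f_3(t)\le C/L(q)$.
\end{proposition}

A Gaussian component that resembles the target must therefore spread its locations over at least $cL(q)$ standard deviations. It then covers only a fraction $(C/L(q))^n$ of the rankings.

\section{EXAMPLES}

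\subsection{MNL with Two Weights}

\paragraph{Description of the Setup.}
Let $p=1$. Half of the items have weight $1$, and the rest have a fixed weight $\theta\in(1,3]$. Both numbers are frequent.

\paragraph{Implications.}
Let $\theta=r/s$ in lowest terms, with $s\ge3$. Then \eqref{eq:dioph} holds for $q=s-1$, because $1/s\ge e^{-(s-1)}$. For large $n$, Theorem~\ref{thm:two} gives
\[
c\,\frac{\sqrt s}{(\log s)^2}\le K^{1/n}\le C\sqrt s .
\]
For $\theta=\sqrt2$ or $\theta=e$, we have $\dist(j\theta,\Z)\ge cj^{-2}$ for all $j\ge1$. We may then take $q=(\log n)/1600$, so $K^{1/n}=\Theta(L(\log n))$. In particular, a utility gap of $\beta\log2$ costs $e^{\Theta(n)}$ Gaussian components, while a gap of $\beta$ costs $(\log n)^{(1/2+o(1))n}$.

\subsection{A Heterogeneous Mixture of Two Components}

\paragraph{Description of the Setup.}
Let $P=\frac12\Gau(m)+\frac12\MNL(w)$, with $m$ as in Theorem~\ref{thm:one}(ii) and $w$ as in Theorem~\ref{thm:two}(iv). Let $\varepsilon<1/2$.

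\paragraph{Implications.}
The constants in our lower bounds do not depend on $\varepsilon$. Hence a homogeneous mixture of fewer than $e^{cn}$ components is at distance $1-o(1)$ from one of the two components of $P$. It is then at distance at least $\frac12-o(1)$ from $P$. Two heterogeneous components thus require $e^{\Omega(n)}$ homogeneous ones of either type, even with one comparison per item on average.

\section{DISCUSSION}

Heterogeneity saves at least an exponential factor in the number of components, and the saving depends on which family is replaced. Three questions remain.

\paragraph{Rational Weights.}
For a ratio with denominator $s$, our bounds on $K^{1/n}$ differ by a factor of order $(\log s)^2$. We do not know the correct power of the logarithm, or whether $K^{1/n}$ converges as $n\to\infty$.

\paragraph{Unbounded Utilities.}
Our constants depend on $B$ and are not optimized. The growth of $L(\log n)$ is visible only for extremely large $n$. We have not treated utility ranges that grow with $n$.

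\paragraph{Other Noise Laws.}
Proposition~\ref{prop:key} uses the fact that $\varphi$ is entire of order two. It would be interesting to know which other noise densities make the count depend on arithmetic.

\appendix

\section{Technical Results}

\subsection{From Continuous to Finite Mixtures}

The first lemma is the standard soft covering argument, in the form that we need. Except in Appendix~\ref{app:hetero}, we apply it with $s_a=1$.

\begin{lemma}\label{lem:cover}
Let $T_a=Y_a+s_a\xi_a$, where the pairs $(Y_a,s_a)$ and the variables $\xi_a$, $a\in[n]$, are all independent. Suppose that $\xi_a$ has a density bounded by $1$, that $s_a>0$, and that $\E[1/s_a]\le1$. Suppose also that, for some $D\ge1$ and $t_a\in\R$,
\[
\Prb(|T_a-t_a|>x)\le D/x\qquad\text{for all }x>0 .
\]
Then there are $k\le(CD)^n$ values of $\Theta=(Y_a,s_a)_{a\in[n]}$ such that the uniform mixture of the corresponding conditional laws of $T$ is within $3\cdot2^{-n}$ of the law of $T$ in total variation.
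\end{lemma}

\begin{proof}
Let $f=\prod_af_a$ be the density of $T$, and let $h(t\mid\Theta)$ be its conditional density. Apply H\"older's inequality on $\{|t-t_a|\le D\}$ and on each set $\{2^jD<|t-t_a|\le2^{j+1}D\}$. This gives
\[
\E f_a(T_a)^{-1/4}=\int f_a^{3/4}\le(2D)^{1/4}\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le6D^{1/4}.
\]
By Markov's inequality, each of the bounds $1/f(T)\le(12^4D)^n$ and $\prod_as_a^{-1}\le2^n$ fails with probability at most $2^{-n}$. Since $h\le\prod_as_a^{-1}$, we obtain $\Prb\big(h(T\mid\Theta)>bf(T)\big)\le2\cdot2^{-n}$ for $b=(2\cdot12^4D)^n$.

Write $h=h_1+h_2$ with $h_1=h\mathbf 1\{h\le bf\}$. Let a bar denote the average over $k$ independent copies of $\Theta$. For each $t$ we have $\E h_1(t\mid\Theta)^2\le bf(t)^2$. Hence
\[
\E\int|\bar h_1-\E h_1|\le\sqrt{b/k},\qquad \E\int|\bar h_2-\E h_2|\le2\int\E h_2\le4\cdot2^{-n}.
\]
For $k=\lceil4^nb\rceil$, the expected total variation distance is at most $3\cdot2^{-n}$. Some realization achieves this bound.
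\end{proof}

\subsection{Deconvolution}

Call a positive probability density $f$ \emph{$R$-flat} if it extends holomorphically to a neighborhood of the strip $|\Img z|\le R$ and
\[
|f(x+iy)-f(x)|\le\big(e^{|y|/10}-1\big)f(x)\qquad\text{for }x\in\R,\ |y|\le R .
\]

\begin{lemma}\label{lem:deconv}
Let $f$ be $R$-flat with $R\ge\pi$.
\begin{enumerate}
\item[(a)] $f$ is the convolution of a probability density with the standard logistic density.
\item[(b)] There is a probability density $g\le2f$ with $\|g*\varphi-f\|_1\le3e^{-R^2/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the strip, $f(\bar z)=\overline{f(z)}$ and $|f(x+iy)|\le e^{R/10}f(x)$. Since $f$ is integrable, we may shift contours to obtain
\begin{equation}\label{eq:shift}
\int f(x+iy)e^{-i\omega x}\,dx=e^{-\omega y}\hat f(\omega)\qquad\text{for }|y|\le R .
\end{equation}

(a) Let $g(x)=\frac1{2\pi}\int_{-\pi}^{\pi}f(x+iy)\,dy$. This function is real, and $g\ge(2-e^{\pi/10})f>0$. By \eqref{eq:shift}, $\hat g(\omega)=\hat f(\omega)\sinh(\pi\omega)/(\pi\omega)$. The claim follows because the logistic law has characteristic function $\pi\omega/\sinh(\pi\omega)$.

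(b) Let $\xi,\xi'$ be independent standard normals, and let $g_0(x)=\E[f(x+i\xi)\mathbf 1\{|\xi|\le R\}]$. This function is real. Since $\E e^{|\xi|/10}\le1.1$ and $\Prb(|\xi|\le R)\ge0.99$, we have $0.89f\le g_0\le1.1f$. By \eqref{eq:shift}, $\int g_0=\Prb(|\xi|\le R)$. Thus $g=g_0/\!\int g_0$ is a probability density with $g\le2f$ and $\|g-g_0\|_1=\Prb(|\xi|>R)\le e^{-R^2/2}$.

Put $\zeta=\xi'+i\xi$, so that $(g_0*\varphi)(t)=\E[f(t+\zeta)\mathbf 1\{|\xi|\le R\}]$. The law of $\zeta$ is rotation invariant. By the mean value property, the event $|\zeta|\le R$ contributes exactly $(1-e^{-R^2/2})f(t)$. The remaining contribution has $L^1$ norm at most $e^{R/10}e^{-R^2/2}$. In total,
\[
\|g*\varphi-f\|_1\le(2+e^{R/10})e^{-R^2/2}\le3e^{-R^2/4}.\qedhere
\]
\end{proof}

\subsection{An Identity on Five Items}

For independent times $T_0,\dots,T_4$ with laws $G_0,\dots,G_4$, define
\[
\Pi(G_0,\dots,G_4)=\Prb(T_0<T_1<T_2,\ T_0<T_3<T_4).
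\]
This event involves four comparisons, which form a path. Let $F_i$ be the law with density $f_i$ in \eqref{eq:VW}. For independent $T\sim F_i$ and $T'\sim F_j$,
\[
V_{ij}(t)=v_j\Prb(t<T<T')-v_i\Prb(t<T'<T).
\]
Squaring and integrating against any law $F_0$ gives
\begin{equation}\label{eq:five}
\begin{split}
\int V_{ij}^2\,dF_0={}&v_j^2\,\Pi(F_0,F_i,F_j,F_i,F_j)-2v_iv_j\,\Pi(F_0,F_i,F_j,F_j,F_i)\\
&+v_i^2\,\Pi(F_0,F_j,F_i,F_j,F_i).
\end{split}
\end{equation}
If $F_i$ and $F_j$ are exponential with rates $v_i$ and $v_j$, then $W_{ij}=0$ and both sides vanish.

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:one}(i)}

Let $\psi(z)=z(1+z^2)^{-1/4}$. This function is holomorphic on $|\Img z|<1$, with
\[
\psi'(z)=(1+z^2/2)(1+z^2)^{-5/4}.
\]
It is an increasing bijection of $\R$. On $|\Img z|\le1/2$, the derivative $\psi'$ has no zeros, and $\psi'$, $\psi\psi'$ and $\psi''/\psi'$ are bounded.

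For $b>0$, the times $T_a=b\,\psi^{-1}(m_a+\xi_a)$ generate $\Gau(m)$. Their densities are
\[
f_a(t)=b^{-1}\psi'(t/b)\,\varphi\big(\psi(t/b)-m_a\big).
\]
The logarithmic derivative of $f_a$ is $b^{-1}\big(\psi''/\psi'-\psi\psi'+m_a\psi'\big)(t/b)$. Take $b$ to be a large constant depending on $B$. Then $|f_a'/f_a|\le1/10$ on $|\Img z|\le\pi$, so $f_a$ is $\pi$-flat.

A standard logistic variable has the law of $\log E-\log E'$, for independent standard exponentials $E,E'$. By Lemma~\ref{lem:deconv}(a), we may therefore write $T_a=Y_a+\log E_a$ with all variables independent. Given $Y$, the ranking is MNL with weights $e^{-Y_a}$. This is the exact representation.

Finally, $|\psi^{-1}(s)|\le C(1+s^2)$, so $\E|T_a|\le C$. Lemma~\ref{lem:cover} applies with $D=C$. \qed

\subsection{A Narrow Representation of the MNL}

\begin{lemma}\label{lem:clock}
For every $R\ge R_0(B)$, there is an increasing smooth bijection $\Lambda:\R\to(0,\infty)$ with the following property. For each $v\in[1,B]$, the variable $T$ with survival function $e^{-v\Lambda}$ has an $R$-flat density, and
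\[
\Prb(|T|>x)\le\frac{CR}{(\log R)^2}\cdot\frac1x\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Let $d=\lfloor(\log R)/20\rfloor$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define the polynomial
\[
J(s)=\frac{1-\mathsf T_d(s)}{d^2(1-s)} .
\]
On $[-1,1]$ we have $|\mathsf T_d|\le1$ and $|\mathsf T_d'|\le d^2$. On $[1,\infty)$ we have $\mathsf T_d'\ge d^2$. Therefore
\[
0\le J(s)\le\min\Big\{1,\frac{2}{d^2(1-s)}\Big\}\quad\text{on }[-1,1],\qquad J(s)\ge1\quad\text{on }[1,\infty).
\]
Bernstein's growth bound for polynomials bounded on $[-1,1]$ gives $|J(s)|\le11^d$ for complex $|s|\le5$.

Put $\ell(z)=(1+e^{-z/R})^{-1}$, so that $4\ell(z)-1=1+2\tanh(z/2R)$. Define
\[
\Lambda(z)=d^{-2}\log(1+e^{z/R})+d^2\int_{-1}^{4\ell(z)-1}J(s)^2\,ds .
\]
Then $\Lambda'=\ell U/R$, where $U=d^{-2}+4d^2(1-\ell)J(4\ell-1)^2$. On the real line, $U\ge d^{-2}$, and $\Lambda$ increases from $0$ to $\infty$.

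\textbf{Step 2: Flatness.}
On $|\Img z|\le3R/2$ we have $\Rea e^{\pm z/R}>0$. Hence $\Lambda$ is holomorphic there, $|\ell|\le1$, and $|1-\ell|\le1$. It follows that $|U|\le1+4d^2\,121^d\le\sqrt R$ for large $R$. On $|\Img z|\le R$ we obtain
\[
|\Lambda'|\le R^{-1/2},\qquad|\ell'/\ell|\le R^{-1},\qquad|U'|\le2R^{-1/2},
\]
where the last bound is Cauchy's estimate. The density $f=v\Lambda'e^{-v\Lambda}$ therefore satisfies
\[
\frac{f(x+iy)}{f(x)}=(1+\alpha_1)e^{\alpha_2},\qquad|\alpha_1|\le2d^2R^{-1/2}|y|,\quad|\alpha_2|\le(R^{-1}+BR^{-1/2})|y| .
\]
This ratio is within $e^{|\alpha_1|+|\alpha_2|}-1$ of $1$. So $f$ is $R$-flat for large $R$.

\textbf{Step 3: Tails.}
Let $D=R/d^2$ and $x>0$. The upper bound on $J$ gives
\[
\Lambda(-x)\le\frac{e^{-x/R}}{d^2}+\frac{2}{d^2}\Big(\coth\frac{x}{2R}-1\Big)\le\frac{5D}{x}.
\]
Thus $\Prb(T<-x)\le B\Lambda(-x)\le5BD/x$. The lower bound on $J$ gives
\[
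\Lambda(x)\ge\frac{x}{Rd^2}+2d^2\tanh\frac{x}{2R}.
\]
For $x\le R$, this is at least $x/(2D)$, so $\Prb(T>x)\le2D/x$. For $x>R$, we get $\Prb(T>x)\le e^{-d^2/2}Rd^2/x\le3D/x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}(i)}

\paragraph{The Bound $(CL(\log n))^n$.}
Apply Lemma~\ref{lem:clock} with $R=\sqrt{8\log n}$, and let $f_a$ be the density for $v=w_a$. By \eqref{eq:clock}, these densities generate $P$. Lemma~\ref{lem:deconv}(b) gives densities $g_a\le2f_a$ with $\|g_a*\varphi-f_a\|_1\le3n^{-2}$.

Draw $Y_a\sim g_a$ independently. The ranking of the times $Y_a+\xi_a$ is within $3/(2n)$ of $P$ in total variation. Since $g_a\le2f_a$, we have $\Prb(|Y_a+\xi_a|>x)\le CL(\log n)/x$. Lemma~\ref{lem:cover} now gives the bound.

\paragraph{The Bound $(Cnp)^n$.}
We use the classical fact that an acyclic orientation of a graph is determined by its out-degrees. Indeed, if two distinct orientations have the same out-degrees, the edges on which they differ contain a directed cycle.

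With probability $1-O(1/n)$, the observation graph has at most $n^2p$ edges. In that case, its number of acyclic orientations is at most
\[
\prod_a(1+\deg a)\le(1+2np)^n\le(3np)^n .
\]
Let $M$ be the empirical law of $k=\lceil(12np)^n\rceil$ independent rankings from $P$. For each such graph, Cauchy--Schwarz bounds the expected distance between the orientation laws under $M$ and $P$ by $\frac12\sqrt{(3np)^n/k}\le2^{-n}$. Hence some realization has $d_{\mathrm{TV}}(P^{(p)},M^{(p)})=O(1/n)$. Each point mass in $M$ can be approximated arbitrarily well by one Gaussian RUM. \qed

\subsection{Proof of Theorem~\ref{thm:two}(ii)}

Rescale so that $w_a\in\{1,\dots,q\}$. Let $T_a$ be the minimum of $w_a$ independent $N(0,q)$ variables. Then \eqref{eq:clock} holds with $\Lambda(t)=-\log(1-\Phi(t/\sqrt q))$.

The sample mean of these $w_a$ variables is independent of their deviations from it. It is Gaussian with variance $q/w_a\ge1$. Hence $T_a$ has the law of $Y_a+\xi_a$, with $\xi_a\sim N(0,1)$ independent of $Y_a$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}T_a\le q$. Lemma~\ref{lem:cover} applies with $t_a=\E T_a$ and $D=\sqrt q$. \qed

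\subsection{Proof of Remark~\ref{rem:hetero}}\label{app:hetero}

Apply Lemma~\ref{lem:clock} with $R$ a large constant, and then Lemma~\ref{lem:deconv}(a). Each time of the MNL becomes $Y_a$ plus an independent standard logistic variable. The latter has the law of $s_a\xi_a$, where $s_a>0$ is independent of $\xi_a\sim N(0,1)$ \citep{andrews}. Comparing densities at zero gives $\E[1/s_a]=\sqrt{2\pi}/4<1$. Lemma~\ref{lem:cover} applies with $D=C$. \qed

\section{Proof of Proposition~\ref{prop:key}}

We use the minimum modulus theorem \citep[Chapter I, Theorem 11]{levin}. Let $G$ be holomorphic on $|z|\le2e\rho$ with $G(0)=1$, and let $0<\eta\le3e/2$. Then there are discs with radii summing to at most $4\eta\rho$ such that, in $|z|\le\rho$ and outside these discs,
\begin{equation}\label{eq:minmod}
\log|G(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|\le2e\rho}|G(z')| .
\end{equation}

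Put $\delta=e^{-8q}$ and $R=c_0\sqrt q$, where $c_0$ is an absolute constant chosen in Step 3. By taking $q_0(B)$ large, we may assume that $R$ is large in terms of $B$. The hypotheses are invariant under translation, so it suffices to prove $f_3(0)\le C(\log R)^2/R$.

We have $|\varphi(x+iy)|=\varphi(x)e^{y^2/2}$ and $S_i(z)=\int_0^\infty f_i(z+s)\,ds$. Hence $f_i$ and $S_i$ are entire, and
\begin{equation}\label{eq:growth}
|f_i(x+iy)|\le e^{y^2/2},\qquad|S_i(x+iy)|\le e^{y^2/2}.
\end{equation}

\paragraph{Step 1: Reduction to the case where no $S_i(0)$ is small.}
The density $f_3$ is $1$-Lipschitz, so $f_3(0)^2\le2S_3(0)$. We may therefore assume that $S_3(0)>R^{-2}$.

We claim that $S_i(0)\ge s_0:=e^{-1}R^{-2B}$ for $i=1,2$. Otherwise, choose $t<0$ with $S_i(t)=s_0$. The function $\Delta=v_3\log S_i-v_i\log S_3$ vanishes at $-\infty$, and
\[
\Delta'=\frac{W_{3i}}{S_3S_i}=-\frac{V_{3i}'}{S_3S_i}.
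\]
Since $1/(S_3S_i)$ is increasing, integration by parts gives
\[
|\Delta(t)|\le\frac{2\delta}{S_3(t)S_i(t)}\le\frac{2\delta R^2}{s_0}<1 .
\]
On the other hand, $\Delta(t)\le\log s_0+2B\log R=-1$. This contradiction proves the claim. In particular, $S_i(0)\ge e^{-R^2}$ for $i=1,2,3$.

\paragraph{Step 2: Choice of a contour.}
By \eqref{eq:growth}, $|W_{ij}(x+iy)|\le2Be^{y^2}$. The three-lines theorem, on the two strips of height $4R$ adjacent to $\R$, gives
\begin{equation}\label{eq:Wsmall}
|W_{ij}(z)|\le2B\,\delta^{1/2}e^{8R^2}\qquad\text{for }|\Img z|\le2R .
\end{equation}

Apply \eqref{eq:minmod} to $G=\prod_iS_i/S_i(0)$, with $\rho=2R$ and $\eta=1/32$. By \eqref{eq:growth} and Step 1, the logarithm of the maximum is at most $3(8e^2+1)R^2$. The diameters of the excluded discs sum to at most $R/2$. So some circle $|z|=r$, with $R\le r\le2R$, avoids them. On this circle each $|S_i|$ is at most $e^{2R^2}$. Hence there is an absolute constant $C_1$ such that
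\begin{equation}\label{eq:Slarge}
|S_i(z)S_j(z)|\ge e^{-C_1R^2}\qquad\text{for }|z|=r,\ i\ne j .
\end{equation}

\paragraph{Step 3: Counting zeros.}
Let $N_i$ be the number of zeros of $S_i$ in $|z|<r$, with multiplicity. Jensen's formula on $|z|\le4R$ gives $N_i\le9R^2/\log2\le13R^2$. Choose $c_0$ so that $(13+C_1)R^2\le q$. Note that
\[
\frac{W_{1j}}{S_1S_j}=v_1\frac{S_j'}{S_j}-v_j\frac{S_1'}{S_1}.
\]
The argument principle, together with \eqref{eq:Wsmall} and \eqref{eq:Slarge}, gives for $j=2,3$
\[
|v_1N_j-v_jN_1|\le4BR\,\delta^{1/2}e^{(8+C_1)R^2}\le4BR\,e^{-3q}<e^{-q}.
\]
For $j=2$, this implies $\dist(N_1v_2/v_1,\Z)<e^{-q}$. Since $N_1\le q$, condition \eqref{eq:dioph} forces $N_1=0$. The inequality for $j=3$ then forces $N_3=0$.

\paragraph{Step 4: Concluding the proof.}
The function $\Lambda=-\log S_3$ is now holomorphic on $|z|\le R$. Let $h=\Lambda(0)$, so that $0\le h\le2\log R$. By \eqref{eq:growth}, $\Rea(-\Lambda)\le R^2/2$ on this disc. The Borel--Carath\'eodory inequality gives $|\Lambda|\le R^2+3h\le2R^2$ on $|z|\le R/2$.

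Let $d=\lceil\log_2(2R^2)\rceil$. By Cauchy's estimates, the Taylor polynomial of $\Lambda$ of degree $d$ is within $1$ of $\Lambda$ on $|z|\le R/4$. On $[-R/4,0]$ we have $0\le\Lambda\le h$, so the polynomial is bounded there by $1+h$. Markov's inequality for polynomials on this interval gives $\Lambda'(0)\le8d^2(1+h)/R$. Therefore
\[
f_3(0)=\Lambda'(0)e^{-h}\le8d^2/R\le C(\log R)^2/R .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:two}(iii)}

For bounded $q$ the claim follows from $K\ge1$, by taking $c$ small. So assume that $q\ge q_0(B)$ and $L(q)\ge1$. By monotonicity in $p$, we may also assume that $1\le np\le L(q)$. We must show that $K\ge(cnp)^n$.

Let $\mathcal V$ consist of $v_1$, $v_2$, and the frequent points of the grid $(1+n^{-\gamma}\Z)\cap[1,B]$. Then $|\mathcal V|\le3Bn^\gamma$. Each item lies in at most five classes $A(v)$ with $v\in\mathcal V$. At most $Bn^{1-\gamma}$ items lie in none.

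\paragraph{Step 1: One observation estimates the path probabilities.}
For any RUM $Q$, let $F_v^Q$ be the average of the laws of $T_a$ over $a\in A(v)$. For $x=(x_0,\dots,x_4)\in\mathcal V^5$, put $\Pi_Q(x)=\Pi(F^Q_{x_0},\dots,F^Q_{x_4})$.

Count the tuples of distinct items $(a_0,\dots,a_4)\in\prod_iA(x_i)$ for which the four comparisons defining $\Pi$ are revealed and have the required outcomes. Let $\widehat\Pi(x)$ be this count divided by $p^4\prod_i|A(x_i)|$. This statistic does not depend on $Q$.

Let $s=n^{1-2\gamma}$. At most a fraction $10/s$ of all tuples repeat an item. By multilinearity, the mean of $\widehat\Pi(x)$ under $Q^{(p)}$ is therefore within $10/s$ of $\Pi_Q(x)$.

Tuples with no common item contribute independent terms. The fraction of pairs of tuples with exactly $j\ge1$ common items is at most $Cs^{-j}$. Their paths share at most $j-1$ edges, so the covariance of their indicators is at most $p^{9-j}$. Since $p\ge1/n$,
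\[
\operatorname{Var}\widehat\Pi(x)\le C\sum_{j=1}^5s^{-j}p^{1-j}\le Cn^{10\gamma-1}.
\]
Let $\mathcal E_Q$ be the event that $\max_x|\widehat\Pi(x)-\Pi_Q(x)|\le n^{-\gamma}$. Chebyshev's inequality and a union bound give
\begin{equation}\label{eq:conc}
Q^{(p)}(\mathcal E_Q)\ge1-Cn^{17\gamma-1}=1-Cn^{-3/20}.
\end{equation}

Call a Gaussian RUM $Q$ \emph{admissible} if $\max_x|\Pi_Q(x)-\Pi_P(x)|\le2n^{-\gamma}$. If $Q$ is not admissible, then $\mathcal E_P$ and $\mathcal E_Q$ are disjoint. In that case $Q^{(p)}(\mathcal E_P)\le Cn^{-3/20}$.

\paragraph{Step 2: Admissible components have nearly proportional hazards.}
Represent $P$ by exponential times. Then $F_v^P$ is within $n^{-\gamma}$, in total variation, of the exponential law with rate $v$. So for admissible $Q$, each $\Pi_Q(x)$ is within $7n^{-\gamma}$ of its value for exponential laws with rates $x_0,\dots,x_4$.

Fix $v,v'\in\mathcal V$. Form $V$ and $W$ as in \eqref{eq:VW}, from the laws $F_v^Q,F_{v'}^Q$ and the numbers $v,v'$. Let $H$ be the sum of these two distribution functions. Identity \eqref{eq:five} gives $\int V^2\,dH\le Cn^{-\gamma}$.

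We have $|V(t)-V(t')|\le B|H(t)-H(t')|$ and $V(\infty)=0$. Suppose that $|V(t)|=h>0$, and let $t'>t$ be the first point where $|V|=h/2$. Then $H(t')-H(t)\ge h/(2B)$, so $\int V^2\,dH\ge h^3/(8B)$. Thus $\|V\|_\infty\le Cn^{-\gamma/3}$.

Both laws are Gaussian location mixtures, so $\|V''\|_\infty\le C$. Landau's inequality $\|V'\|_\infty^2\le4\|V\|_\infty\|V''\|_\infty$ gives $\|W\|_\infty\le Cn^{-\gamma/6}$. For large $n$, both norms are at most $n^{-1/200}\le e^{-8q}$.

We can now apply Proposition~\ref{prop:key}, with $v_3$ any element of $\mathcal V$. It shows that every $F_v^Q$, $v\in\mathcal V$, has density at most $C/L(q)$.

\paragraph{Step 3: Admissible components produce few inversions.}
Let $Q=\Gau(m)$ be admissible. Summing the density bounds over classes gives, for all $t$,
\[
\sum_{a=1}^n\varphi(t-m_a)\le\frac{Cn}{L(q)}+Bn^{1-\gamma}\le\frac{C'n}{L(q)} .
\]
So every unit interval contains at most $Cn/L(q)$ of the locations.

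Fix a ranking that sorts $m$. Let $I_Q$ be the number of revealed comparisons that disagree with it. Under $Q^{(p)}$,
\[
\E I_Q=p\sum_{a<b}\Phi\big(-|m_a-m_b|/\sqrt2\big)\le\frac{Cn^2p}{L(q)}\le Cn .
\]
Disjoint pairs contribute independent terms, so $\operatorname{Var}I_Q\le C(n^2p+n^3p^2)\le Cn\log n$. Hence there is a constant $C_2$ such that
\begin{equation}\label{eq:few}
Q^{(p)}(I_Q>C_2n)\le C(\log n)/n .
\end{equation}

\paragraph{Step 4: The target rarely produces few inversions.}
Under $P$, when $j$ items remain, each is ranked next with probability at most $B/j$. So every ranking has probability at most $B^n/n!$. The generating function of permutations by inversions is $\prod_{j=1}^n(1+y+\dots+y^{j-1})\le(1-y)^{-n}$. Taking $y=1-p/2$, we obtain under $P^{(p)}$
\[
\E\,2^{-I_Q}\le\frac{B^n}{n!}\Big(\frac2p\Big)^n\le\Big(\frac{2eB}{np}\Big)^n .
\]
Markov's inequality gives a constant $C_3$ such that
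\begin{equation}\label{eq:rare}
P^{(p)}(I_Q\le C_2n)\le\big(C_3/(np)\big)^n .
\end{equation}

\paragraph{Step 5: Concluding the proof.}
Let $M$ be a mixture of $k\le(np/(2C_3))^n$ Gaussian RUMs. Let $\mathcal E$ be the event that $\mathcal E_P$ holds and that $I_Q>C_2n$ for every admissible component $Q$ of $M$. By \eqref{eq:conc} and \eqref{eq:rare}, $P^{(p)}(\mathcal E)\ge1-Cn^{-3/20}-2^{-n}$.

Every component of $M$ gives $\mathcal E$ probability at most $Cn^{-3/20}$. This follows from Step 1 for inadmissible components and from \eqref{eq:few} for admissible ones. Therefore $d_{\mathrm{TV}}(P^{(p)},M^{(p)})\ge1-Cn^{-3/20}>\varepsilon$. \qed

\section{Proofs of Theorem~\ref{thm:one}(ii) and Theorem~\ref{thm:two}(iv)}

The \emph{path law} of a RUM on five items is the joint law of a uniformly random Hamiltonian path on these items and the outcomes of its four comparisons.

\begin{lemma}\label{lem:path}
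Take a RUM from either family with locations $(x,x,x,x',x')$, where $x\ne x'$. Its path law is not a limit of path laws from the other family.
\end{lemma}

\begin{proof}
A path law determines all pairwise probabilities. In either family, a pairwise probability in $(0,1)$ determines the difference of the two locations, and does so continuously. A limit as in the statement would therefore be attained, by a RUM with locations $(y,y,y,y',y')$ and $y\ne y'$.

We would then have an MNL with weights $(v_1,v_1,v_1,v_2,v_2)$, $v_1\ne v_2$, and a Gaussian RUM with time laws $(F_1,F_1,F_1,F_2,F_2)$, sharing one path law. Take $(i,j)=(1,2)$ and $F_0=F_1$ in \eqref{eq:five}. The right side is determined by the path law, so it vanishes. Thus $V_{12}=0$ and $W_{12}=0$ on $\R$. The two Gaussian hazard rates then have constant ratio $v_2/v_1$. But this ratio tends to $1$ at $+\infty$, a contradiction.
\end{proof}

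Let $m\in[-B,B]^n$ be the locations of the target $P$, so that $\operatorname{var}(m)\ge\kappa$. By monotonicity, we may take $p=1/n$.

\paragraph{Step 1: Two classes of items.}
By compactness, the total variation distance to the other family in Lemma~\ref{lem:path} is at least some $2\eta>0$ whenever $x,x'\in[-B,B]$ and $|x-x'|\ge\sqrt\kappa/2$. Partition $[-B,B]$ into a bounded number of intervals of length at most $\sqrt\kappa/4$. Make them so short that moving five locations within their intervals changes the path law by at most $\eta$.

At least a fraction $\kappa/(4B^2)$ of the ordered pairs of items have $|m_a-m_b|\ge\sqrt\kappa$. Hence two of the intervals, at distance at least $\sqrt\kappa/2$, each contain at least $cn$ locations. Call a set of five items \emph{mixed} if three come from the first interval and two from the second. On a mixed set, the path law of $P$ is at distance at least $\eta$ from that of every RUM in the other family.

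\paragraph{Step 2: Many disjoint paths.}
Let $X$ count the connected components of $G(n,1/n)$ that are paths on a mixed set. Then $\E X\ge cn^5p^4(1-p)^{5n}\ge c'n$. Distinct overlapping sets cannot both be components. For disjoint sets, the joint probability is $(1-p)^{-25}$ times the product of the probabilities. So $\operatorname{Var}X=O(n)$, and $X\ge c'n/2$ with probability $1-O(1/n)$.

\paragraph{Step 3: Concluding the proof.}
Condition on the vertex sets of these $X$ components and on the rest of the unoriented graph. The $X$ paths are then independent and uniform on their vertex sets. Under any RUM, the observation restricted to them has a product of $X$ path laws as its distribution.

Two laws at distance at least $\eta$ have Hellinger affinity at most $\sqrt{1-\eta^2}$. Affinity is multiplicative over products. Let $M$ be a mixture of $k$ RUMs from the other family, with proportions $\alpha_j$. The conditional affinity between the restricted observations under $P$ and $M$ is at most
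\[
\sum_j\sqrt{\alpha_j}\,(1-\eta^2)^{X/2}\le\sqrt k\,(1-\eta^2)^{X/2}.
\]
Total variation distance is at least one minus the affinity. Hence
\[
d_{\mathrm{TV}}(P^{(p)},M^{(p)})\ge1-O(1/n)-\sqrt k\,(1-\eta^2)^{c'n/4}.
\]
This tends to $1$ if $k\le e^{cn}$ for a small enough $c$. \qed

\section{Proof of Corollary~\ref{cor:main}}

(a) By the Borel--Cantelli lemma, almost every $\theta$ satisfies $\inf_{j\ge1}j^2\dist(j\theta,\Z)>0$. By Fubini's theorem, we can choose two Lebesgue points $v_1,v_2$ of the weight density, at which it is positive, whose ratio has this property. The classes $A(v_1)$ and $A(v_2)$ have binomial sizes with means of order $n^{1-\gamma}$. So $v_1$ and $v_2$ are frequent with probability tending to one. For large $n$, condition \eqref{eq:dioph} holds with $q=(\log n)/1600$. Parts (i) and (iii) of Theorem~\ref{thm:two} give the claim.

(b) Rescale the weights to lie in $[1,B]$. If all ratios are rational, apply parts (ii) and (iv) of Theorem~\ref{thm:two}. Otherwise, let $\theta=v_2/v_1$ be an irrational ratio, and let $s_1,s_2,\dots$ be the denominators of its continued fraction convergents. For $1\le j<s_{i+1}$,
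\[
\dist(j\theta,\Z)\ge\dist(s_i\theta,\Z)>\frac1{2s_{i+1}} .
\]
Hence \eqref{eq:dioph} holds with $q=s_{i+1}-1$ for every large $i$. For each such fixed $q$, part (iii) and the assumption $np\to\infty$ give $\liminf_nK^{1/n}\ge cL(q)$. Letting $i\to\infty$ completes the proof. \qed

\end{document}
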